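# Causal Bandits and One-Way Functions: When Can a Known Model Be Used Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a computationally bounded learner can profit from a known causal model. With $K$ interventions, importance sampling replaces the usual simple regret $\sqrt{K/T}$ by roughly $\sqrt{m/T}$, where $m$ may be constant. We prove that learners of polynomial size attain this rate on every model if and only if one-way functions, in the circuit sense, do not exist. If they do exist, there are fully observed models with $m\le 2$ on which every such learner has regret $\sqrt{K^{1-o(1)}/T}$ for $T\ge K$. An injective one-way function improves this to $\Omega(\sqrt{K/T})$, the regret of a learner that discards the model.

## 1 Introduction

In a causal bandit problem, an experiment with one intervention can reveal the value of many others. Lattimore, Lattimore and Reid (2016) measured this effect by a parameter $m(\eta)$, the largest second moment of the importance weights under a sampling distribution $\eta$. Their general algorithm has simple regret $\tilde O(\sqrt{m(\eta)/T})$, provided that the distribution of the reward's parents under each intervention is known. These distributions are determined by the graph and its conditional probability tables. Evaluating them is a separate matter.

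Suppose an engineer has an exact model of a production line and $K$ adjustments to choose from. Sensors record every intermediate quantity. The only unknown is which finished parts will survive an expensive test. Different adjustments produce overlapping populations of parts, so in principle $O(\log K)$ tests identify a good one. To reuse a test, however, she must know how likely the tested part would have been under the other adjustments, summed over all the ways of producing it. Can she obtain the saving with a reasonable amount of computation?

**Contributions** We show that the answer is all or almost nothing, and identify the assumption that decides which.

In §3 we give a learner that finds a good sampling distribution and achieves regret $O(\sqrt{m^*\log(2K)/T})$, where $m^*=\min_\eta m(\eta)$. It has polynomial size if one-way functions do not exist. Thus average-case inversion suffices, although exact inference is hard in the worst case.

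In §4 we prove the converse, which is the main result. Any one-way function yields models with $m(\eta)\le2$ for *every* $\eta$ that are, for efficient learners, as hard as bandits with $K^{1-o(1)}$ unrelated arms. The learner may be adaptive and may preprocess the model without limit. A regular one-way function removes the $o(1)$. If that function has small formulas, one layer of mediators added to the parallel graph suffices.

The difficulty is that a causal bandit hides nothing. The learner sees every variable, including each input on which the model evaluates the one-way function. At the same time, the interventional distributions must be close in $\chi^2$-divergence. We meet both requirements by mixing *decoys* into the observational distribution.

In §5 we consider reward functions that are themselves easy to compute.

**Related Work** Known interventional distributions are exploited by Sen et al. (2017), Lu et al. (2020), Bilodeau et al. (2022) and Liu et al. (2024). Eldowa et al. (2024) bound the cumulative regret by a $\chi^2$-capacity, with nearly matching lower bounds for several families. These guarantees are statistical and treat the probabilities as available. Our results show that guarantees in terms of $m$ or the capacity cannot in general be made efficient. We know of no earlier computational lower bound on the regret of causal bandits with a known model.

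Inference in Bayesian networks is NP-hard, even approximately (Cooper, 1990; Dagum and Luby, 1993). This does not bound the regret, since a learner need not compute any probabilities. Golowich et al. (2024), Brukhim et al. (2025) and Kosoy and Pathak (2026) prove hardness for other interactive problems. In our problem a polynomial-time learner with regret $O(\sqrt{K/T})$ always exists, so what is at stake is the number of experiments.

Such trade-offs are known in supervised learning (Decatur et al., 1999; Servedio, 2000; Shalev-Shwartz et al., 2012; Blanc et al., 2025). The closest construction is that of Shalev-Shwartz et al., who combine a one-way permutation with a Goldreich–Levin bit, as our warm-up in §4 does. Hashing the input and output of a one-way function at a chosen preimage size goes back to Impagliazzo and Levin (1990) and Håstad et al. (1999). Liu and Pass (2020) use it to obtain generators that are dense conditionally on an event. A bound on $m(\eta)$ must hold without conditioning, which is the purpose of the decoys.

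## 2 Problem Setup

A *model* consists of a directed acyclic graph on binary variables, a sink $Y$ called the reward, a conditional probability table for each other variable, and a list of $K$ interventions. Table entries are finite binary fractions. We write $N$ for the length of this description.

Let $Z$ be the vector of parents of $Y$ and $P_a$ its law under action $a$. The only unknown is the arbitrary function $r(z)=\Pr\{Y=1\mid Z=z\}$. In each of $T$ rounds the learner chooses an action and observes all variables. It then recommends an action $\hat a$. With $\mu_a=\mathbb E_{P_a}r$, its simple regret is $R_T=\max_a\mu_a-\mathbb E\mu_{\hat a}$.

For a distribution $\eta$ on actions, Lattimore et al. define
$$Q=\sum_a\eta_aP_a,\qquad m(\eta)=\max_a\sum_z\frac{P_a(z)^2}{Q(z)}.$$
The minimum $m^*$ lies in $[1,K]$. Ignoring the model gives regret $O(\sqrt{K/T})$ in polynomial time: run MOSS (Audibert and Bubeck, 2009) and recommend a random past action.

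A *learner of size $L$* is a sequence of $T+1$ Boolean circuits of total size $L\ge T$. They map the history and a shared random string to the actions and the recommendation. The circuits may depend arbitrarily on the model and on $T$, but not on $r$. Every polynomial-time algorithm gives learners of size $\operatorname{poly}(N,T)$.

We use the matching notion of one-wayness. A *one-way function* is a family of circuits $f_n$ of size $\operatorname{poly}(n)$, indexed by an infinite set of integers, with the following property: every polynomial-size circuit family, given $f_n(x)$ for uniform $x$, finds a preimage with negligible probability. Negligible means $n^{-\omega(1)}$ along the index set. Any ordinary one-way function secure against circuits qualifies. The function is *regular* if all nonempty preimage sets of $f_n$ have the same size, as they do when $f_n$ is injective.

We use four published results. The reductions behind the first two are black-box and treat each input length separately, so they apply to this definition.

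**Fact A** (Yao, 1982; Impagliazzo and Luby, 1989). If one-way functions do not exist, then every circuit $f$ and every $\xi\in(0,1/2]$ admit a randomised circuit $I$ of size $\operatorname{poly}(|f|,1/\xi)$ such that $(I(f(x)),f(x))$ is within total variation $\xi$ of $(x,f(x))$, for uniform $x$.

**Fact B** (Naor and Yung, 1989; Rompel, 1990; Haitner et al., 2010). If one-way functions exist, there are keyed functions $H_k:\{0,1\}^{2n}\to\{0,1\}^n$, computed from $(k,x)$ by polynomial-size circuits, with the following property for $n$ in an infinite set. Given uniform $k$ and $x'$, polynomial-size circuits find $x\ne x'$ with $H_k(x)=H_k(x')$ only with negligible probability.

**Fact C** (Goldreich and Levin, 1989). Given $\theta>0$ and oracle access to $D:\{0,1\}^\ell\to\{0,1\}$, an algorithm running in time $\operatorname{poly}(\ell,1/\theta)$ outputs a list that, with probability at least $1/2$, contains every $s$ with $|\mathbb E_wD(w)(-1)^{\langle w,s\rangle}|\ge\theta$.

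**Fact D** (Applebaum et al., 2006). If $S$ is computed by polynomial-size formulas, there is a polynomial-size map $\hat S(x,\omega')$ in which each output bit depends on at most four input bits. Its output determines $S(x)$, and for uniform $\omega'$ the law of its output depends only on $S(x)$.

## 3 Regret Bounds without One-Way Functions

Repeat actions if necessary so that $K$ is a power of two. This leaves $m^*$ unchanged. Let $a$ be uniform and $Z\sim P_a$, and let $\bar P$ be the law of $Z$. A *$\xi$-accurate posterior sampler* is a randomised map $I$ such that $(I(Z),Z)$ is within total variation $\xi$ of $(a,Z)$.

One such sampler supplies the weights for every $\eta$. Let $u(z)$ be the posterior, so $u_a(z)=P_a(z)/\sum_bP_b(z)$, and put
$$\rho_a(u,\eta)=\frac{u_a}{\sum_b\eta_bu_b},\qquad \psi_a(u,\eta)=Ku_a\,\rho_a(u,\eta).$$
Then $P_a(z)/Q(z)=\rho_a(u(z),\eta)$ and $m(\eta)=\max_a\mathbb E_{\bar P}\,\psi_a(u(Z),\eta)$.

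Let $\Delta$ be the set of distributions with all $\eta_a\ge1/(2K)$. Set $J=2^{12}K^7T^2$, and let $\hat u(z)$ be the empirical distribution of $J$ fresh calls to $I(z)$.

> **Algorithm 1**
>
> 1. Simulate $Z'_1,\dots,Z'_J\sim\bar P$ from the model. Define $\hat m(\eta)=\max_a\frac1J\sum_j\psi_a(\hat u(Z'_j),\eta)$.
> 2. Find a dyadic $\eta\in\Delta$ with $\hat m(\eta)\le\min_\Delta\hat m+\frac12$. Put $\tilde m=\hat m(\eta)+\frac12$.
> 3. Let $B$ be a power of two within a factor two of $\sqrt{\tilde mT/\log(2K)}$.
> 4. For $t=1,\dots,T$, play $a_t\sim\eta$ and observe $Z_t,Y_t$.
> 5. Return a maximiser of $\hat\mu_a=\frac1T\sum_tY_t\min\{\rho_a(\hat u(Z_t),\eta),B\}$.

**Theorem 1.** *Given a $(128K^3T)^{-1}$-accurate posterior sampler, Algorithm 1 uses $\operatorname{poly}(N,T)$ time and sampler calls, and for every $r$ satisfies*
$$R_T\in O\left(\sqrt{\frac{m^*\log(2K)}{T}}\right).$$
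*If one-way functions do not exist, every model has a learner of size $\operatorname{poly}(N,T)$ with this regret.*

The proof is in §7. An unrestricted learner can use the exact posterior, so it always attains this bound.

## 4 Regret Bounds with One-Way Functions

**Theorem 2.** *Suppose one-way functions exist. For infinitely many $K$ there is a model with $K$ single-variable interventions and $N=K^{1+o(1)}$ in which $m(\eta)\le2$ for every $\eta$, and every variable except $Y$ has at most two parents. There is also a bound $L(K)=K^{\omega(1)}$ such that, for every $T$ and every learner of size at most $L(K)$, some reward function gives*
$$R_T\ge\frac{\delta_K}{32}\min\left\{1,\sqrt{\frac KT}\right\}.$$

*(a) In general one can take $\delta_K=K^{-o(1)}$.*

*(b) If there is a regular one-way function, one can take $\delta_K=1/16$.*

*(c) If that regular function has polynomial-size formulas, (b) also holds with the following graph in place of the two-parent graph: independent roots, one layer of mediators with at most four roots as parents each, and $Y$, whose parents are the mediators.*

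In cases (b) and (c), an unrestricted learner reaches any fixed regret in $O(\log K)$ rounds. An efficient learner still has regret $1/512$ after $K$ rounds. Its lower bound matches the regret of MOSS up to a constant.

**Corollary 3.** *The following are equivalent.*

1. *One-way functions do not exist.*
2. *Learners of size $\operatorname{poly}(N,T)$ achieve regret $O(\sqrt{m^*\log(2K)/T})$ on all models.*
3. *For some $\gamma>0$, learners of size $\operatorname{poly}(N,T)$ achieve regret $O(\sqrt{K^{1-\gamma}/T})$ on all models with $m^*\le2$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 2(a) with $T=K$ gives $3\Rightarrow1$. ∎

So a polynomial improvement on the statistically easiest models, however small, would give the full improvement on every model.

**Constructing the Model** We use $K$ copies of one component.

**Definition 4.** A *$(\delta,\sigma)$-gadget* is a circuit $S(x,\omega)$ with a switch $x\in\{0,1\}$ and uniform coins $\omega$, together with a function $\varphi$ from its outputs to $[-1,1]$. Writing $p_x$ for the law of $S(x,\omega)$, we require:

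- **(G1)** $p_1\ge\frac34p_0$ and $\sum_zp_1(z)^2/p_0(z)\le\frac32$.
- **(G2)** $\mathbb E_{p_0}\varphi=0$ and $\mathbb E_{p_1}\varphi\ge\delta$.
- **(G3)** $|\mathbb E[D(\omega)\varphi(S(0,\omega))]|\le1/\sigma$ for every $\{0,1\}$-valued circuit $D$ of size at most $\sigma$.

Copy $i$ has a root $X_i$ that equals $0$ unless intervened on, fair-coin roots $\omega_i$, and one variable for each gate computing $Z^i=S(X_i,\omega_i)$. The parents of $Y$ are the bits of $Z^1,\dots,Z^K$. Action $i$ is $do(X_i=1)$. By (G1), every mixture satisfies $Q\ge\frac34p_0^{\otimes K}$, so
$$m(\eta)\le\frac43\sum_z\frac{p_1(z)^2}{p_0(z)}\le2. \tag{1}$$

The reward will be $\frac12+\varepsilon\varphi(Z^i)$ for an unknown $i$. By (G2), action $i$ is optimal. By (G3), rewards look like fair coins whenever another action is played. It matters that $D$ receives the coins $\omega$, because the learner observes them.

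As a warm-up, let $f$ be a one-way permutation. Let $p_0$ be uniform on triples $(v,w,b)$, and let $p_1$ replace this triple by $(f(x),w,\langle w,x\rangle)$, for uniform $x$, with probability $1/4$. Then
$$\varphi(v,w,b)=(-1)^{b+\langle w,f^{-1}(v)\rangle} \tag{2}$$
gives a gadget with $\delta=1/4$, where (G3) follows from Fact C.

For an arbitrary one-way function, likely outputs create spikes in $p_1$ that survive hashing and can make $m(\eta)$ large. We have no efficient way to recognise and remove them. Instead we put the same spikes into $p_0$, by evaluating the function on an independent decoy input. The learner then sees a preimage, so we arrange that $\varphi$ depends on a *different* preimage and appeal to Fact B. The details are in §8.

## 5 Computable Rewards

The reward in Theorem 2 is hard to compute. The causal bandit model permits this, and the next result shows that it is unavoidable when the learner has unlimited preprocessing.

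**Proposition 5.** *For every model, $T$ and $L_0$, there is a learner of size $\operatorname{poly}(N,T,L_0)$ with regret $O(\sqrt{m^*\log(2K)/T})$ for every $r$ computed by a circuit of size at most $L_0$.*

The proof uses the boosting argument of Trevisan et al. (2009); see Gopalan et al. (2022) for a related use with importance weights. If preprocessing must also be efficient, the gap returns under a public-key assumption.

**Proposition 6.** *Suppose trapdoor permutations of $\{0,1\}^n$ exist, and let $K\ge4$ and $T$ be polynomials in $n$. One can sample in polynomial time a model with $m(\eta)\le2$ for all $\eta$, together with a circuit for $r$, such that every polynomial-time algorithm given the model has expected regret at least $\frac1{128}\min\{1,\sqrt{K/T}\}$ for all large $n$.*

Both proofs are in §9.

## 6 Discussion & Future Work

The parameter $m^*$ measures how much information interventions share, but not whether a bounded learner can use it. In our models the graph and tables are known, nothing is latent, and every design is good. The obstacle is the evaluation of the weights. The models are artificial, and their role is to show that any general efficient algorithm needs a further assumption, such as tractable inference.

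**Cumulative Regret** The same separation holds. By (1), our models have $\chi^2$-capacity at most one, so EXP4 has cumulative regret $O(\sqrt{T\log K})$ (Eldowa et al., 2024, Theorem 1). Conversely, let $T'\in(T/2,T]$ be a power of two. Recommending a uniformly chosen action from the first $T'$ rounds gives simple regret at most $2/T$ times the cumulative regret. Hence polynomial-size learners have cumulative regret $\Omega(\delta_K\min\{T,\sqrt{KT}\})$ for polynomially bounded $T$.

**Open Questions** We do not know whether an arbitrary one-way function gives constant $\delta_K$. Nor do we know whether Proposition 6 needs a public-key assumption, or whether Theorem 2(c) holds for mediators with two parents.

## 7 Proof of Theorem 1

We begin with a version of the truncation argument of Lattimore et al. that tolerates inexact weights. Write $\Lambda=\log(2K)$.

**Lemma 7.** *Let $m(\eta)\le\tilde m$, let $B$ be within a factor two of $\sqrt{\tilde mT/\Lambda}$, and put $W_a^*=\min\{P_a/Q,B\}$. Suppose functions $W_a$ with values in $[0,B]$ satisfy*
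$$\mathbb E_QW_a^2\le4\tilde m,\qquad |\mathbb E_Q[(W_a-W_a^*)r]|\le T^{-1/2}.$$
*If actions are drawn independently from $\eta$, then*
$$\mathbb E\max_a\Big|\frac1T\sum_tY_tW_a(Z_t)-\mu_a\Big|\in O\big(\sqrt{\tilde m\Lambda/T}\big).$$

*Proof.* Since $(x-B)_+\le x^2/(4B)$, each estimator has bias at most $\tilde m/(4B)+T^{-1/2}$. Bernstein's moment bound and the maximal inequality for sub-gamma variables (Boucheron et al., 2013, Chapter 2) bound the expected largest deviation from the mean by $\sqrt{8\tilde m\Lambda/T}+B\Lambda/(3T)$. Substitute the value of $B$ and use $\tilde m\ge1$. ∎

*Proof of Theorem 1.* For $\eta\in\Delta$ and any probability vector $u$, we have $\sum_b\eta_bu_b\ge1/(2K)$. Hence $\rho_a\le2K$ and $\psi_a\le2K^2$. Also
$$\frac{\partial\rho_a}{\partial u_b}=\frac{\mathbb 1\{a=b\}-\eta_b\rho_a}{\sum_c\eta_cu_c},\qquad \frac{\partial\psi_a}{\partial u_b}=K\big(2\rho_a\mathbb 1\{a=b\}-\eta_b\rho_a^2\big),\qquad \frac{\partial\psi_a}{\partial\eta_b}=-K\rho_a^2u_b.$$
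So $\rho_a$ and $\psi_a$ are Lipschitz in $u$ for the $\ell_1$ norm, with constants $4K^2$ and $4K^3$. Moreover, $\psi_a$ is convex in $\eta$ and $4K^3$-Lipschitz for the $\ell_\infty$ norm. Step 2 therefore takes polynomial time by projected subgradient descent and rounding.

With $\xi=(128K^3T)^{-1}$, the accuracy of $I$ and the Cauchy–Schwarz inequality give
$$\mathbb E_{Z\sim\bar P}\|\hat u(Z)-u(Z)\|_1\le2\xi+\sqrt{K/J}=\frac1{32K^3T}. \tag{3}$$

Let $\hat m_0$ be defined like $\hat m$, with $u$ in place of $\hat u$. By (3) and Markov's inequality, $\sup_\Delta|\hat m-\hat m_0|\le1/4$ except with probability $1/(2T)$.

Take an $\ell_\infty$-net of $\Delta$ with radius $1/(64K^3)$ and at most $(64K^3)^K$ points. By Hoeffding's inequality, $|\hat m_0-m|\le1/8$ on the net except with probability
$$2K(64K^3)^K\exp\big(-J/(128K^4)\big)\le1/(2T).$$
Passing from the net to $\Delta$ adds at most $1/8$. Thus $\sup_\Delta|\hat m-m|\le1/2$ with probability at least $1-1/T$.

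Averaging an optimal distribution with the uniform one shows $\min_\Delta m\le2m^*$. On the event above, the chosen $\eta$ therefore satisfies
$$m(\eta)\le\tilde m\le2m^*+\tfrac32\le4m^*.$$

Condition on such an outcome of steps 1–3. Lemma 7 applies with $W_a=W_a^*$. Since $Q\le K\bar P$, inequality (3) shows that using $\hat u$ in step 5 changes the expected largest error by at most $4K^2\cdot K/(32K^3T)=1/(8T)$. The regret is at most twice the largest error, and the failure event adds at most $1/T$. This proves the regret bound.

Finally, simulating the model gives a circuit of size $\operatorname{poly}(N)$ that maps an action and fair coins to $Z$. Apply Fact A to this circuit and keep only the action from the inverter's output. The result is a posterior sampler of size $\operatorname{poly}(N,T)$. ∎

## 8 Proof of Theorem 2

### 8.1 From gadgets to regret

**Lemma 8.** *There is an absolute constant $c$ with the following property. Consider the model built from $K\ge4$ copies of a $(\delta,\sigma)$-gadget, and a learner of size $L$ with $(L+N)^c\le\sigma$. Then some reward function gives $R_T\ge\frac\delta{32}\min\{1,\sqrt{K/T}\}$.*

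*Proof.* Let $\varepsilon$ be a power of two between $\frac1{16}$ and $\frac18$ times $\min\{1,\sqrt{K/T}\}$. We compare three processes, which differ only in the conditional mean of $Y_t$:
$$\mathbb P_i:\ \tfrac12+\varepsilon\varphi(Z^i_t),\qquad \mathbb P_i':\ \tfrac12+\varepsilon\mathbb 1\{a_t=i\}\varphi(Z^i_t),\qquad \mathbb P_0:\ \tfrac12.$$
The first is the causal bandit with $r_i(z)=\frac12+\varepsilon\varphi(z^i)$. By (G2), every action other than $i$ has gap at least $\varepsilon\delta$ there.

*Comparing $\mathbb P_i'$ with $\mathbb P_0$.* Let $T_i$ count the plays of action $i$. For $|x|\le1/8$, the divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+x)$ is $-\frac12\log(1-4x^2)\le3x^2$. The chain rule gives $\operatorname{KL}(\mathbb P_0,\mathbb P_i')\le3\varepsilon^2\mathbb E_0T_i$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb P_i'\{\hat a=i\}\le\frac1K+\varepsilon\sqrt{\frac{3T}{2K}}\le0.41. \tag{4}$$

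*Comparing $\mathbb P_i$ with $\mathbb P_i'$.* Let hybrid $t$ follow the rule of $\mathbb P_i'$ in rounds $1,\dots,t$ and that of $\mathbb P_i$ afterwards. For each round, draw in advance the coins of all copies and two potential rewards, one used if action $i$ is played and the other used otherwise. These draws are independent across rounds.

To compare hybrids $t-1$ and $t$, fix the learner's random string, all draws for rounds other than $t$, and the round-$t$ coins of copies other than $i$. These have the same law in both hybrids, and they determine $a_t$.

If $a_t=i$, the two hybrids agree. Otherwise, let $\omega$ be the remaining coins. Let $D_y(\omega)$ indicate that the learner recommends $i$ when $Y_t=y$. With the fixed values hardwired, $D_y$ only evaluates the learner and the gates of the model; it never evaluates $\varphi$. Its size is therefore at most $(L+N)^c$ for a suitable $c\ge2$. By (G3), the two probabilities of recommending $i$ differ by
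$$\varepsilon\,\big|\mathbb E\big[\varphi(S(0,\omega))\,(D_1(\omega)-D_0(\omega))\big]\big|\le2\varepsilon/\sigma.$$

Summing over $t$ and using $\sigma\ge4T$ gives $|\mathbb P_i\{\hat a=i\}-\mathbb P_i'\{\hat a=i\}|\le1/16$. With (4), this yields $\frac1K\sum_i\mathbb P_i\{\hat a=i\}\le\frac12$. The regret averaged over $i$ is thus at least $\varepsilon\delta/2$. ∎

### 8.2 From one-way functions to gadgets

We treat two cases together.

- In the *regular case*, $F_k=f_n$ is a regular one-way function and the key $k$ is empty.
- In the *general case*, $F_k=H_k$ is the function of Fact B.

In both cases it is hard to find a preimage of $F_k(x')$ given $k$ and this value, for uniform $k,x'$. In the general case this is because an inverter returns $x'$ itself with probability at most $2^n/2^{2n}$, while any other preimage is a collision of the kind excluded by Fact B.

Let $\lambda_k(y)=\Pr_x\{F_k(x)=y\}$. For an integer $\ell\ge1$ and $M=2^\ell$, call $y$ *critical* for $k$ if
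$$1/M\le\lambda_k(y)\le2/M.$$
Let $\beta$ be the probability that $F_k(x)$ is critical, for uniform $k,x$. In the regular case, choose $\ell$ so that $\beta=1$. In the general case, outputs with $\lambda_k(y)<2^{-n-1}$ have total probability at most $1/2$. We can therefore choose $\ell\le n+1$ with $\beta\ge1/(2n+2)$.

All linear algebra below is over $\mathbb F_2$. Draw the following independently and uniformly:

- the key $k$;
- an affine map $g$ from $\{0,1\}^\ell$ to the input space of $F_k$;
- a linear map $h$ from the output space of $F_k$ to $\{0,1\}^\ell$;
- a vector $w\in\{0,1\}^\ell$.

The values $g(s)$ are uniform and pairwise independent, and $\Pr\{h(y)=h(y')\}=1/M$ for $y\ne y'$. Put $V(s)=h(F_k(g(s)))$. The gadget outputs $z=(k,g,h,w,v,b)$, where $(v,b)\in\{0,1\}^\ell\times\{0,1\}$ is drawn in one of three ways.

| Type | $v$ | $b$ |
|---|---|---|
| blank | uniform | uniform |
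| decoy | $h(F_k(x'))$ for uniform $x'$ | uniform |
| planted | $V(s)$ for uniform $s$ | $\langle w,s\rangle$ |

The law $p_0$ is blank in the regular case, and an equal mixture of blank and decoy in the general case. With $p_*$ the planted law, set $p_1=\frac34p_0+\frac14p_*$. Using separate coins for each type and for the choice between types gives a circuit $S$ of size $\operatorname{poly}(n)$.

Define
$$C=\{s:V(s)=v\text{ and }F_k(g(s))\text{ is critical}\},\qquad \varphi(z)=\frac1{|C|}\sum_{s\in C}(-1)^{b+\langle w,s\rangle},$$
with $\varphi=0$ when $C$ is empty. The set $C$ does not depend on $w$ or $b$.

**Lemma 9.** *Property (G1) holds.*

*Proof.* Fix $k,h$. Put $\pi(v)=\Pr_x\{h(F_k(x))=v\}$ and $\hat\pi(v)=|\{s:V(s)=v\}|/M$. Pairwise independence gives
$$\mathbb E_g\,\hat\pi(v)^2\le\pi(v)\left(\frac1M+\pi(v)\right). \tag{5}$$
The tuple $(k,g,h,w)$ has the same law under $p_0$ and $p_*$. Conditionally on it, $\sum_bp_*(v,b)^2\le\hat\pi(v)^2$.

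In the general case, the conditional probability of $(v,b)$ under $p_0$ is $\frac14(\frac1M+\pi(v))$. This cancels the last factor in (5), so
$$\sum_z\frac{p_*(z)^2}{p_0(z)}\le4\,\mathbb E\sum_v\pi(v)=4.$$

In the regular case, that conditional probability is $1/(2M)$. Two independent inputs collide under $F_k$ with probability at most $2/M$, so $\mathbb E\sum_v\pi(v)^2\le3/M$. By (5), $\sum_zp_*^2/p_0\le2M\cdot4/M=8$.

In either case,
$$\sum_z\frac{p_1^2}{p_0}=1+\frac1{16}\Big(\sum_z\frac{p_*^2}{p_0}-1\Big)\le\frac{23}{16}<\frac32.$$
The inequality $p_1\ge\frac34p_0$ holds by construction. ∎

**Lemma 10.** *Property (G2) holds with $\delta=\beta/16$.*

*Proof.* Under $p_0$ the bit $b$ is uniform and independent of the rest, so $\mathbb E_{p_0}\varphi=0$. Under $p_*$ with seed $s$, averaging over $w$ removes every term except the one indexed by $s$. Thus
$$\mathbb E_{p_*}\varphi=\mathbb E\big[\mathbb 1\{s\in C\}/|C|\big],$$
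where the ratio is zero for empty $C$.

Condition on $k$, $s$ and $g(s)$, and suppose $y=F_k(g(s))$ is critical. This has probability $\beta$ and implies $s\in C$. For each $s'\ne s$,
$$\Pr\{V(s')=V(s)\}\le\lambda_k(y)+1/M\le3/M.$$
The conditional mean of $|C|$ is therefore at most $4$. Jensen's inequality gives $\mathbb E_{p_*}\varphi\ge\beta/4$, and so $\mathbb E_{p_1}\varphi\ge\beta/16$. ∎

**Lemma 11.** *Property (G3) holds with $\sigma=n^{\omega(1)}$.*

*Proof.* It suffices to show that for each fixed $j$, (G3) holds with $\sigma=n^j$ for all large $n$. Suppose instead that, for infinitely many $n$, a circuit $D$ of size $n^j$ has correlation greater than $\nu=n^{-j}$.

Write $\omega=(w,\omega^-)$ and $\hat D(s)=\mathbb E_wD(w,\omega^-)(-1)^{\langle w,s\rangle}$. With the switch at $0$, the coins $\omega^-$ determine $b$ and $C$. Hence
$$\nu\le\mathbb E\max_{s\in C}|\hat D(s)|,$$
where an empty maximum is zero. With probability at least $\nu/2$, some $s\in C$ has $|\hat D(s)|\ge\nu/2$.

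Apply Fact C, choose a random element $s$ of the list, and output $x=g(s)$. This gives a randomised polynomial-size circuit $A$ which, on input $\omega^-$, achieves
$$F_k(x)\text{ is critical}\quad\text{and}\quad h(F_k(x))=v \tag{6}$$
with probability $1/\operatorname{poly}(n)$. We show that (6) has negligible probability conditionally on each type. Once the type is fixed, the coins not used to form $(k,g,h,v)$ are independent, and we regard them as internal coins of $A$.

*Blank samples.* Here $A$ receives $(k,g,h,v)$. Consider the inverter which, given $(k,y)$, draws $g,h$ and runs $A$ with $v=h(y)$. In a blank sample the event $v=h(y)$ has probability $1/M$ and is independent of $(g,h)$. The probability of (6) is therefore
$$\mathbb E_k\sum_{y\text{ critical}}\frac1M\Pr\{F_k(x)=y\mid k,\ v=h(y)\}.$$
Since $1/M\le\lambda_k(y)$ for critical $y$, this is at most the inverter's success probability, which is negligible. This settles the regular case.

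*Decoy samples.* Here $A$ receives $(k,g,h,x')$, and $v=h(y')$ with $y'=F_k(x')$. Split (6) into three events.

1. $x=x'$. Then $x'$ lies in the range of $g$. Since $x'$ is independent of $g$, this has probability at most $2^{\ell-2n}\le2^{1-n}$.

2. $x\ne x'$ and $F_k(x)=y'$. Given $(k,x')$, a circuit can draw $g,h$ itself and run $A$. So this event has negligible probability by Fact B.

3. $F_k(x)\ne y'$. This part of (6) has probability
$$\mathbb E_{k,x'}\sum_{y\text{ critical},\ y\ne y'}\frac1M\Pr\{F_k(x)=y\mid k,\ x',\ h(y)=h(y')\}. \tag{7}$$

To bound (7), consider the following inverter. Given $(k,y)$, it draws $g$ and $x'$, and returns $x'$ if $y'=y$. Otherwise it draws each row of $h$ uniformly from the hyperplane orthogonal to $y+y'$, and runs $A$. This samples $h$ exactly from its law conditional on $h(y)=h(y')$. Using $1/M\le\lambda_k(y)$ again, (7) is at most the inverter's success probability, which is negligible.

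Thus (6) has negligible probability, a contradiction. ∎

### 8.3 Completing the proof

*Proof of Theorem 2.* Lemmas 9–11 give $(\beta/16,n^{\gamma_n})$-gadgets of size $\operatorname{poly}(n)$, with $\gamma_n\to\infty$. Take
$$K=\big\lceil n^{\gamma_n^{1/3}}\big\rceil,\qquad L(K)=n^{\gamma_n^{2/3}},$$
passing to a subsequence on which $K$ increases. Then $n=K^{o(1)}$, $N=K^{1+o(1)}$ and $L(K)=K^{\omega(1)}$. Also $(L(K)+N)^c\le n^{\gamma_n}$ for large $n$. Gates have at most two inputs. Inequality (1) and Lemma 8 now give (a) with $\delta_K=1/(32n+32)$ and (b) with $\delta_K=1/16$.

For (c), the circuit $S$ composes $f_n$ with a constant number of matrix products, inner products and selections. It therefore has polynomial-size formulas. Replace $S$ by the encoding $\hat S$ of Fact D, and compose $\varphi$ with the decoder.

The new output laws are the images of $p_0$ and $p_1$ under a common Markov kernel, so (G1) is preserved by linearity and data processing. Decoding is exact, so (G2) is unchanged. Property (G3) follows by fixing the additional coins $\omega'$. Each output bit of $\hat S$ is now a single variable with at most four roots as parents, and the argument above applies. ∎

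## 9 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Let $\eta^*$ minimise $m$, and let $d\in[2K,4K)$ be a power of two. Round each $\eta^*_a/2$ up to a multiple of $1/d$ and give the remaining mass to any action. The resulting $\eta$ has $\tilde m:=m(\eta)\le2m^*\le2K$. Choose a power of two $B$ as in Lemma 7, and a power of two $\tau\in(\frac12T^{-1/2},T^{-1/2}]$.

Fix $a$, work in $L^2(Q)$, and start from $W_a=0$. While some $[0,1]$-valued circuit $r'$ of size at most $L_0$ has $|\langle W_a^*-W_a,r'\rangle|>\tau$, add $\pm\tau r'$ to $W_a$, with the sign of the inner product, and clip the result to $[0,B]$.

Each step decreases $\|W_a^*-W_a\|^2$ by at least $2\tau^2-\tau^2=\tau^2$. Its initial value is at most $\tilde m$, so there are at most $8KT$ steps. The final $W_a$ has a circuit of size $\operatorname{poly}(N,T,L_0)$ and satisfies $\|W_a\|\le2\|W_a^*\|\le2\sqrt{\tilde m}$. By the stopping rule, Lemma 7 applies for every $r$ of size at most $L_0$. The learner samples from $\eta$ and recommends the action with the largest estimate. ∎

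*Proof of Proposition 6.* Sample a permutation $f$ with its trapdoor, and a uniform $i\in\{1,\dots,K\}$. Build the model from the gadget (2), which uses only the public description of $f$. Its planted law has density at most $2$ with respect to $p_0$, so (G1) holds. Property (G2) holds with $\delta=1/4$. The trapdoor gives a polynomial-size circuit for the reward $r_i$ of Lemma 8.

We repeat the proof of that lemma, sampling the values that were hardwired. This is possible without the trapdoor: generating each uniform coin string $v$ as $f(x'')$ for uniform $x''$ reveals $\varphi$ for both positions of the switch. Thus $D_0$ and $D_1$ become randomised polynomial-time algorithms.

Choose $i$ and the hybrid index $t$ at random. A non-negligible value of
$$\frac1K\sum_i\big(\mathbb P_i\{\hat a=i\}-\mathbb P_i'\{\hat a=i\}\big),$$
averaged over $f$, would give a polynomial-time predictor with non-negligible correlation with $(-1)^{\langle w,f^{-1}(v)\rangle}$. By Fact C this would invert $f$. The difference is therefore negligible. By (4), the learner recommends $i$ with probability at most $1/2$ for large $n$, and its expected regret is at least $\varepsilon/8\ge\frac1{128}\min\{1,\sqrt{K/T}\}$. ∎
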